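\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\Leb}{Leb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{The frequency of large errors in high-dimensional H\"older regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Young (2026) used an augmented van Trees inequality to find the exact pointwise minimax error in H\"older regression when the dimension $d$ and $(\log n)/d$ both diverge. We ask how far this error can be reduced if a small set of points is given up. We work in the same regime, with smoothness $\beta\in(0,1]$, normal errors and covariates uniform on the unit ball. For upper confidence bounds that may fail at a random test point with probability $\rho^d$, the minimax median excess is asymptotically exactly $(1-\rho)^\beta$ times Young's error. Among estimators whose error at a typical point is negligible on Young's scale, the smallest worst-case probability of exceeding $u^\beta$ times his error is $(1-u+o(1))^d$, for each $u\in(0,1)$. The kernel estimator that attains the pointwise constant has a strictly worse exponent. For unrestricted estimators we bound the exponent on both sides. The optimal procedures rest on a geometric theorem: every set whose Cheeger constant is below that of the unit ball nearly contains a translate of one of $\exp(d^{O(1)})$ fixed sets, each with almost the volume radius of that ball.
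\end{abstract}

\section{Introduction}\label{sec:intro}

In fixed dimension, the minimax mean squared error for estimating a H\"older function at a point is known up to a small constant factor~\citep{donoholiu,fan,outrigger}. \citet{young} showed that this factor disappears in high dimensions. His augmented van Trees inequality, applied to a single bump centred at the point of interest, matches the risk of a kernel estimator asymptotically. At a prescribed point there is therefore nothing left to gain.

The least favourable bump moves with the point, however, and one regression function cannot be least favourable everywhere. It is natural to ask on how much of the covariate space an error of this size must be made. Giving up a small set of points is a familiar device for confidence bands~\citep{wahba,cailowma}. Tail probabilities of the error at a fixed point have been studied by \citet{korostelev} and \citet{mvs}. In high dimensions, \citet{bizeul} determine the integrated squared risk over Lipschitz functions up to constant factors, for a class of log-concave designs and a range of subexponential sample sizes. To our knowledge, no earlier result gives the rate in $d$ at which errors comparable to the pointwise minimax error become rare.

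We find this rate exactly, both for one-sided confidence bounds and for estimators that are accurate at typical points. The lower bound uses a Poisson field of bumps. Most of the work lies in showing that no other H\"older function is harder, which calls for an estimator quite different from a kernel smoother.

\subsection{The pointwise constant, and a summary of our results}

Write $\|\cdot\|$ for the Euclidean norm and $B_r$ for the open ball of radius $r$ about the origin of $\R^d$. We observe
\begin{equation}\label{eq:model}
Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
where the $X_i\sim\mathrm{Unif}(B_1)$ and $\varepsilon_i\sim N(0,\sigma^2)$ are all independent, and $f$ lies in
\[
\cH(\beta,L):=\bigl\{f:\R^d\to\R\;:\;|f(x)-f(y)|\leq L\|x-y\|^\beta\text{ for all }x,y\bigr\}.
\]
Throughout, $\beta\in(0,1]$ and $L,\sigma>0$ are fixed and known, and limits are taken along any sequence $n=n_d$ with
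\begin{equation}\label{eq:regime}
d\to\infty,\qquad(\log n)/d\to\infty.
\end{equation}
The relevant length scale is
\[
h:=\Bigl(\frac{\sigma^2}{L^2n}\Bigr)^{1/(2\beta+d)}\to0.
\]
For this design, and for $x_0$ bounded away from the boundary, Theorem~7 of \citet{young} reads
\begin{equation}\label{eq:young}
\inf_{\hat f}\sup_{f\in\cH(\beta,L)}\E_f\bigl[(\hat f(x_0)-f(x_0))^2\bigr]=(1+o(1))\,(Lh^\beta)^2.
\end{equation}
(The H\"older condition is written there at $x_0$. For $\beta\leq1$ the bumps used there satisfy it at every pair of points.) We use~\eqref{eq:young} as a benchmark only, and none of our proofs relies on it.

Now let $X\sim\mathrm{Unif}(B_1)$ be a test point independent of the data, and let $\PP_f$ be the joint law of the data and $X$. For an estimator $\hat f$ and $u\in(0,1)$, put
\[
\cE(\hat f,u):=\sup_{f\in\cH(\beta,L)}\PP_f\bigl(|\hat f(X)-f(X)|>u^\beta Lh^\beta\bigr).
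\]
This is the worst-case expected proportion of the ball on which the error exceeds $u^\beta$ times the pointwise minimax error. We call a sequence of estimators \emph{typically accurate} if $\cE(\hat f,\eta)\to0$ for every $\eta\in(0,1)$. Our results are as follows.
\begin{enumerate}[label=(\roman*)]
\item Among typically accurate estimators, the smallest possible value of $\cE(\hat f,u)$ is $(1-u+o(1))^d$ (Theorem~\ref{thm:exponent}).
\item Among all upper confidence bounds for $f(X)$ that fail with probability at most $\rho^d$, the minimax median excess is $(1+o(1))(1-\rho)^\beta Lh^\beta$ (Theorem~\ref{thm:bounds}).
\item For a class of local radial smoothers that includes the estimator attaining~\eqref{eq:young}, $\cE(\hat f,u)$ is at least $\bigl(\frac{1-u^2}{1+u^2}+o(1)\bigr)^d$ (Theorem~\ref{thm:kernel}).
\end{enumerate}
For instance, take $\beta=1$ and ask for a tenfold improvement on the pointwise error. This can be achieved outside a proportion $(0.9+o(1))^d$ of the ball, and no typically accurate estimator does better. The kernel estimator can miss it on a proportion at least $0.98^d$ for large $d$.

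Section~\ref{sec:templates} presents the geometric theorem behind the upper bounds, and Section~\ref{sec:regression} applies it to the model~\eqref{eq:model}. Section~\ref{sec:unrestricted} considers estimators that need not be typically accurate. Proofs are in Appendix~\ref{app}.

\section{Templates for sets with small Cheeger constant}\label{sec:templates}

We normalize volume by $|A|:=\Leb(A)/\Leb(B_1)$, so that $|B_r|=r^d$, and write $\av_Ag$ for the average of $g$ over $A$. The Cheeger constant of an open set is the infimum of $\int\|\nabla\alpha\|/\int\alpha$ over nonzero $C^1$ functions $\alpha\geq0$ with compact support in the set. For $d=1$ this ratio is the reciprocal of the one in \citet[Theorem~2]{young} with the Fisher information set to zero.

The unit ball has Cheeger constant $d$. By the isoperimetric inequality, a set with a smaller Cheeger constant has volume at least one. Such a set can be very intricate. The next theorem says that, up to a small displacement, almost all of this guaranteed volume radius is realized by a set from a short list fixed in advance.

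\begin{theorem}[Templates]\label{thm:templates}
For every $\epsilon\in(0,1)$ there is a constant $C=C(\epsilon)$ with the following property. For each $d\geq C$ there is a family $\cS$ of Borel subsets of $B_C\subset\R^d$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\cS$ has at most $\exp(d^{\,C})$ members;
\item $|S|\geq(1-\epsilon)^d$ for every $S\in\cS$;
\item whenever $\alpha\in C_c^1(\R^d)$ is nonnegative and
\begin{equation}\label{eq:cheeger}
\int\|\nabla\alpha\|<d\int\alpha,
\end{equation}
there are $S\in\cS$ and $x\in\R^d$ with $\av_{x+S}\dist(\cdot,\supp\alpha)\leq\epsilon$.
\end{enumerate}
\end{theorem}

The volume bound is sharp as $\epsilon\searrow0$. Indeed, \eqref{eq:cheeger} holds for some $\alpha$ supported in $B_{1+\epsilon}$, and then (iii) and Markov's inequality force $|S|\leq2(1+3\epsilon)^d$. Balls alone do not suffice. If $d=2k$, the product of $\R^k$ with a $k$-dimensional ball of radius $0.51$ has Cheeger constant below $d$, whereas a typical point of $B_1$ has norm close to $2^{-1/2}$ in any $k$ given coordinates.

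The nearest classical statement is the theorem of \citet{lieb} that a domain with a small Dirichlet eigenvalue contains most of some ball. Allowing a list of shapes and a small displacement gives the sharp volume. The theorem is also related in spirit to decompositions of high-dimensional measures into simple components, such as those of \citet{eldan} and \citet{els}. Those results assume a low-complexity gradient or a small log-Sobolev deficit, whereas here $\alpha$ may be far from extremal.

The proof has three steps. The Pl\"unnecke argument of \citet{petridis} gives a subset $E$ of $\supp\alpha$ whose neighbourhoods grow at exponential rate at most $d$. A Langevin diffusion with drift of size just above one can then be kept near $E$. (A related passage from volume growth to a measure with small Fisher information appears in \citet[Lemma~2.1]{yu}.) Finally we stop this diffusion at a time that does not depend on $d$. Its law is then spread over nearly the volume radius of $B_1$, and is close to the image of a Gaussian under a polynomial map of bounded degree.

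\section{Applications to H\"older function estimation}\label{sec:regression}

Following \citet{bahadur}, we first compare error exponents among estimators that are consistent on the scale of interest.

\begin{theorem}[Exact error exponent]\label{thm:exponent}
Consider the model~\eqref{eq:model} with $\beta\in(0,1]$ in the regime~\eqref{eq:regime}, and fix $u\in(0,1)$. Every typically accurate sequence of estimators satisfies
\[
\liminf_{d\to\infty}\cE(\hat f,u)^{1/d}\geq1-u.
\]
Conversely, there is a typically accurate sequence, depending on $u$, for which $\cE(\hat f,u)^{1/d}\to1-u$.
\end{theorem}

For one-sided inference no accuracy condition is needed. Let $\cU_\rho$ be the set of all upper confidence bounds with marginal non-coverage at most $\rho^d$, that is, all measurable functions $\hat U$ of the data and the test point with
\[
\sup_{f\in\cH(\beta,L)}\PP_f\bigl(\hat U(X)<f(X)\bigr)\leq\rho^d.
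\]
Write $\med_f$ for a median under $\PP_f$.

\begin{theorem}[Exact minimax excess]\label{thm:bounds}
In the setting of Theorem~\ref{thm:exponent}, for every $\rho\in(0,1)$,
\[
\lim_{d\to\infty}\;\inf_{\hat U\in\cU_\rho}\;\sup_{f\in\cH(\beta,L)}\frac{\med_f\bigl(\hat U(X)-f(X)\bigr)}{Lh^\beta}=(1-\rho)^\beta.
\]
The same holds with the median replaced by the quantile of any fixed order in $(0,1)$.
\end{theorem}

The constant in~\eqref{eq:young} is thus the endpoint $\rho\searrow0$ of a curve of exact constants. At the other end, any fixed confidence level can be achieved with median excess at most $o(Lh^\beta)$. The lower bounds in both theorems follow from one inequality that holds for all $n$ and $d$ (Lemma~\ref{lem:lower}).

Apart from a correction at the boundary, and a localization when $n$ is very large, the optimal estimator is built as follows.
\begin{enumerate}
\item Dilate the templates by slightly more than $h$, and average the responses over their translates.
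\item Choose any $\tilde f\in\cH(\beta,L)$ that nearly reproduces all these averages.
\item Convolve $\tilde f$ with a Gaussian whose covariance is close to $u(2-u)h^2I_d/d$.
\end{enumerate}
Parts (i) and (ii) of Theorem~\ref{thm:templates} make all the averages accurate at once. Part (iii) then forces the set where $f-\tilde f$ is appreciably positive, or appreciably negative, to have Cheeger constant at least about $d/h$. The last step removes the effect of such sets outside a proportion $(1-u+o(1))^d$ of the ball. It smooths over a radius $h\sqrt{u(2-u)}$, which is smaller than the radius $h$ needed to average out the noise in the raw responses.

\subsection{Kernel estimators}

Radial averaging of the raw responses cannot reach the optimal exponent.

\begin{theorem}\label{thm:kernel}
In the setting of Theorem~\ref{thm:exponent}, let $\hat f(x)=\sum_{i=1}^nw_i(x)Y_i$, where the weights are measurable functions of $x$ and the distances $\|X_1-x\|,\ldots,\|X_n-x\|$. Suppose that, for some constant $M$, we have $\sum_i|w_i(x)|\leq M$, and $w_i(x)=0$ whenever $\|X_i-x\|>Mh$. Then for every $u\in(0,1)$,
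\[
\liminf_{d\to\infty}\cE(\hat f,u)^{1/d}\geq\frac{1-u^2}{1+u^2}>1-u.
\]
\end{theorem}

This covers the Nadaraya--Watson estimator of \citet{young}, whose kernel is radial and supported on the unit ball, and whose bandwidth is $(1+o(1))h$. For small $u$ its exponent $-d^{-1}\log\cE$ is asymptotically at most about $2u^2$, compared with the optimal value of about $u$.

\section{Removing the accuracy requirement}\label{sec:unrestricted}

An estimator that is not typically accurate can add a constant offset to protect itself against bumps of one sign. A lower bound for all estimators therefore needs bumps of both signs, and these have to be kept apart.

\begin{theorem}\label{thm:unrestricted}
In the setting of Theorem~\ref{thm:exponent}, with infima over all estimators,
\[
\frac{1-u}{1+(2^{1/\beta}-1)u}\leq\liminf_{d\to\infty}\inf_{\hat f}\cE(\hat f,u)^{1/d}\leq\limsup_{d\to\infty}\inf_{\hat f}\cE(\hat f,u)^{1/d}\leq1-u.
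\]
\end{theorem}

For Lipschitz functions the two bounds are $(1-u)/(1+u)$ and $1-u$. In that case, dropping typical accuracy can at most double the exponent.

\section{Discussion}

For $\beta\leq1$ and the uniform design on the ball, Theorems~\ref{thm:exponent} and~\ref{thm:bounds} identify the cost of improving on the pointwise constant of \citet{young}. For typically accurate estimators and for upper confidence bounds, a reduction by the factor $u^\beta$ costs a proportion $(1-u+o(1))^d$ of the points.

Several questions remain. We have not closed the gap in Theorem~\ref{thm:unrestricted}, and we do not treat other designs or $\beta>1$. Our estimator depends on $u$, and we do not know whether one estimator can be optimal for all $u$. The construction shows what is statistically possible, but it is not computationally efficient and gives no useful rate for the $o(1)$ terms.

\appendix

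\section{Proofs of results}\label{app}

Let $G\sim N(0,I_d/d)$ and $P_tg(x):=\E g(x+\sqrt t\,G)$, and let $W_1$ be the Wasserstein distance of order one. For a Lebesgue density $p$ on $\R^d$ with finite variance, put
\[
H(p):=-\int p\log p,\qquad N(p):=\frac{d}{2\pi e}\,e^{2H(p)/d},\qquad J(p):=\int\frac{\|\nabla p\|^2}{p}.
\]
By the Cauchy--Schwarz inequality, $\int\|\nabla p\|\leq\sqrt{J(p)}$. We use three standard facts; see \citet{dct}.
\begin{enumerate}[label=(F\arabic*)]
\item $N(p)\leq\int\|x\|^2p(x)\,dx$. The uniform density on $A$ has $N=\kappa_d|A|^{2/d}$, where $\kappa_d:=\frac{d}{2\pi e}\Leb(B_1)^{2/d}$ satisfies $\kappa_d\leq1$ and $\kappa_d\to1$.\label{F1}
\item $N(p)J(p)\geq d^2$ for smooth positive $p$~\citep{stam}.\label{F2}
\item Let $p_s$ be the density of $\xi+\sqrt s\,G$, with $\xi$ bounded and independent of $G$. On $(0,\infty)$, the function $s\mapsto N(p_s)$ has derivative $N(p_s)J(p_s)/d^2$ (de Bruijn's identity) and is concave~\citep{costa}.\label{F3}
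\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:templates}}

The first lemma is the argument of \citet{petridis}, written for compact sets.

\begin{lemma}\label{lem:growth}
If $\alpha\in C_c^1(\R^d)$ is nonnegative and satisfies~\eqref{eq:cheeger}, there is a compact set $E\subset\supp\alpha$ with $|E|>0$ and $|E+B_s|\leq e^{ds+1}|E|$ for all $s>0$.
\end{lemma}

\begin{proof}
Let $\alpha_s(x):=\sup_{y\in B_s}\alpha(x+y)$. As $\nabla\alpha$ is uniformly continuous with compact support, $\int\alpha_s\leq\int\alpha+s\int\|\nabla\alpha\|+o(s)$ as $s\searrow0$. We may therefore fix $s_0\in(0,1/d]$ with $\int\alpha_{s_0}<e^{ds_0}\int\alpha$. Write $B:=B_{s_0}$. Since $\{\alpha\geq y\}+B\subset\{\alpha_{s_0}\geq y\}$, integrating over $y>0$ shows that
\[
K:=\inf\Bigl\{\frac{|E+B|}{|E|}:E\subset\supp\alpha\text{ compact},\ |E|>0\Bigr\}\leq e^{ds_0}.
\]
The infimum is attained. To see this, take a minimizing sequence $E_j$ that converges in Hausdorff distance to a compact set $E$. The volumes $|E_j|$ are bounded away from zero because $|E_j+B|\geq|B|$. Moreover $|E|\geq\limsup|E_j|$, and $|E+B|\leq\liminf|E_j+B|$ by Fatou's lemma, since $B$ is open.

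For this minimizer we claim that
\begin{equation}\label{eq:petridis}
|E+F+B|\leq K|E+F|
\end{equation}
for every finite $F\subset\R^d$. This is trivial for empty $F$. Suppose a point $z$ is added to $F$, and let
\[
E':=\{x\in E:x+z+B\subset E+F+B\},
\]
which is compact. By the definition of $K$, the volume $|E+F+B|$ increases by at most $|E+B|-|E'+B|\leq K(|E|-|E'|)$. Every $x\in E$ with $x+z\in E+F$ belongs to $E'$, so $|E+F|$ increases by at least $|E|-|E'|$. This proves~\eqref{eq:petridis} by induction.

Letting $F$ increase to a countable dense subset of $B_{ks_0}$ gives $|E+B_{(k+1)s_0}|\leq K|E+B_{ks_0}|$. Hence $|E+B_{ks_0}|\leq K^k|E|$ for all $k\geq1$, and we take $k=\lceil s/s_0\rceil$.
\end{proof}

For the rest of this subsection set
\[
\gamma:=\epsilon/100,\qquad q:=1+\gamma,\qquad T:=1/\gamma,\qquad K_0:=2/\gamma^2.
\]
Let $\cN$ be the set of laws of $\xi_T$, where
\begin{equation}\label{eq:sde}
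\mathrm d\xi_t=b(\xi_t)\,\mathrm dt+\sqrt{2/d}\;\mathrm dZ_t,\qquad\xi_0=0.
\end{equation}
Here $Z$ is a standard Brownian motion in $\R^d$, and $b$ ranges over the smooth $K_0$-Lipschitz vector fields that have bounded derivatives of all orders and satisfy $\|b\|\leq q$ everywhere.

The next lemma shows that these laws are spread out. It follows the method of \citet{nash}, with an exponent close to one so that the constant is sharp.

\begin{lemma}\label{lem:spread}
For every $\nu\in\cN$ and every Borel set $A$, we have $\nu(A)\leq(q^{3d}|A|)^{\gamma/q}$.
\end{lemma}

\begin{proof}
For $t>0$, $\xi_t$ has a smooth positive density $p=p_t$ solving $\partial_tp=d^{-1}\Delta p-\operatorname{div}(bp)$. This density and its first two spatial derivatives have Gaussian decay, locally uniformly in $t>0$~\citep[Chapters~1 and~9]{friedman}. Define
\[
H_q(t):=-\frac1\gamma\log\int p_t^q,\qquad w_t:=\frac{p_t^q}{\int p_t^q},\qquad r(t):=\sqrt{\frac d{2\pi e}}\;e^{H_q(t)/d}.
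\]
Integration by parts gives
\[
\frac{\mathrm d}{\mathrm dt}\int p^q=-q\gamma\Bigl(\frac1d\int p^{q-2}\|\nabla p\|^2-\int p^{q-1}\,b\cdot\nabla p\Bigr).
\]
(For the first term, integrate $\Delta p$ against $(p+\eta)^{q-1}$ and let $\eta\searrow0$, using monotone convergence.) Since $\nabla\log w=q\nabla\log p$, it follows that
\[
H_q'=\frac{J(w)}{qd}-\int b\cdot\nabla w\geq\frac{J(w)}{qd}-q\sqrt{J(w)}.
\]
With $j:=\sqrt{J(w)}/d$ this says $r'\geq rj\,(j/q-q)$.

Next, $0\leq\int w\log(w/p)=\frac\gamma q\{H_q-H(w)\}$, so $N(w)\leq r^2$, and~\ref{F2} gives $rj\geq1$. Whenever $r\leq q^{-3}$ we therefore have $j\geq q^3$ and $r'\geq q^2-q\geq\gamma$. In particular $r$ cannot cross the level $q^{-3}$ downwards. If $r(T)<q^{-3}$, then $r'\geq\gamma$ on all of $(0,T]$, so $r(T)\geq\gamma T=1$, a contradiction. Thus $r(T)\geq q^{-3}$, and $\kappa_d\leq1$ gives $e^{H_q(T)}\geq q^{-3d}\Leb(B_1)$. Finally, H\"older's inequality gives $\nu(A)\leq\{e^{-H_q(T)}\Leb(A)\}^{\gamma/q}$.
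\end{proof}

\begin{lemma}\label{lem:net}
There is $C_1=C_1(\gamma)$ such that, for $d\geq2$, some $\cN_0\subset\cN$ with at most $\exp(d^{\,C_1})$ members is a $6\gamma$-net of $\cN$ in $W_1$.
\end{lemma}

\begin{proof}
Consider the Euler scheme for~\eqref{eq:sde} with $k$ steps of length $\tau=T/k$, driven by the same Brownian motion. Its endpoint is $\Phi_b(\zeta)$, where $\zeta\in\R^{kd}$ is the standard normal vector of normalized Brownian increments. An increment of $\xi$ over a time at most $\tau$ has $L^2$ norm at most $2\tau+\sqrt{2\tau}$. Gr\"onwall's inequality therefore gives
\[
\|\xi_T-\Phi_b(\zeta)\|_{L^2}\leq e^{K_0T}(2\tau+\sqrt{2\tau})\leq\gamma
\]
for some $k$ depending only on $\gamma$.

The derivative of $\Phi_b$ with respect to each of the $k$ blocks of $\zeta$ is a $d\times d$ matrix of operator norm at most $\sqrt{2\tau/d}\,e^{K_0T}$. Hence the full derivative has squared Hilbert--Schmidt norm at most $2Te^{2K_0T}$. For a function $\phi$ on Gaussian space, the part of its Hermite expansion of degree above $\ell$ has squared norm at most $\E\|\nabla\phi\|^2/\ell$. Summing over coordinates, we can choose $\ell$ depending only on $\gamma$ so that $\Phi_b$ is within $\gamma$ in $L^2$ of its projection onto the polynomial maps of degree at most $\ell$.

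These projections have norm at most $2T+\sqrt{2T}$ and lie in a fixed space of dimension at most $d(kd+1)^\ell$. They can therefore be covered by $\exp(d^{\,C_1})$ balls of radius $\gamma$. Consequently $\cN$ is covered by that many $W_1$-balls of radius $3\gamma$. Choose one member of $\cN$ from each ball that meets it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:templates}]
\emph{The family.} Put $C_0:=2T+2\sqrt{2T}$. Let $\nu\in\cN_0$, and let $p$ be its density with respect to the normalized volume $|\cdot|$. Each of the following sets has $\nu$-measure $o(1)$ as $d\to\infty$, uniformly in $\nu$:
\begin{itemize}
\item the complement of $B_{C_0}$, since $\|\xi_T\|\leq2T+\sqrt{2/d}\,\|Z_T\|$;
\item $B_{C_0}\cap\{p<(2C_0)^{-d}\}$, whose measure is at most $2^{-d}$;
\item $\{p>q^{4d}\}$, by Lemma~\ref{lem:spread}, since its volume is at most $q^{-4d}$.
\end{itemize}
Partition the rest of $\R^d$ into $O(d)$ sets, on each of which $p$ varies by a factor of at most two. Discard those of volume below $q^{-4d}$. By Lemma~\ref{lem:spread} they have total measure $O(dq^{-\gamma d/q})=o(1)$. For large $d$, the remaining sets form a family $\cS_\nu$ of total $\nu$-measure at least $1/2$. Let $\cS:=\bigcup_{\nu\in\cN_0}\cS_\nu$. Then (i) holds for a suitable $C$, and (ii) holds because $q^{-4}\geq1-\epsilon$.

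\emph{A smooth potential.} Given $\alpha$, take $E$ from Lemma~\ref{lem:growth} and put $D:=\dist(\cdot,E)$. With $\eta:=\gamma^2$, form the regularization of \citet{lasry},
\[
D_1(z):=\inf_y\Bigl\{D(y)+\frac{\|y-z\|^2}{4\eta}\Bigr\},\qquad V_0(x):=\sup_z\Bigl\{D_1(z)-\frac{\|z-x\|^2}{2\eta}\Bigr\}.
\]
Then $V_0$ is $1$-Lipschitz, $|V_0-D|\leq\eta$, and $V_0+\|\cdot\|^2/(2\eta)$ is convex. The function $c:=D_1-\|\cdot\|^2/(4\eta)$ is concave, and hence so is
\[
V_0(x)-\frac{\|x\|^2}{2\eta}=\sup_z\Bigl\{c(z)-\frac{\|z-2x\|^2}{4\eta}\Bigr\}.
\]
Mollifying $V_0$ at scale $\eta$ gives a smooth $V$ with $|V-D|\leq2\gamma^2$, $\|\nabla V\|\leq1$ and $\|\nabla^2V\|_{\mathrm{op}}\leq\gamma^{-2}$, and with all higher derivatives bounded. Thus $b:=-q\nabla V$ and all its translates are admissible drifts in~\eqref{eq:sde}.

\emph{The diffusion stays near $E$.} The diffusion with drift $b$ has invariant probability density $\mu\propto e^{-qdV}$. For $\lambda:=(1+\gamma/2)d$, Lemma~\ref{lem:growth} gives
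\[
\int e^{-\lambda D}=\int_0^\infty\lambda e^{-\lambda s}\Leb(E+B_s)\,\mathrm ds\leq e\,(1+2/\gamma)\Leb(E).
\]
Also $\int e^{-qdV}\geq e^{-2q\gamma^2d}\Leb(E)$. Therefore $\int e^{\gamma dD/2}\mu\leq e^{8\gamma^2d+1}(1+2/\gamma)$, and Jensen's inequality gives $\int D\mu\leq17\gamma$ once $d$ is large in terms of $\gamma$.

By invariance of $\mu$, there is a starting point $x$ from which the expected value of $D$ at time $T$ is at most $17\gamma$. The displacement from $x$ at that time has a law in $\cN$. Since $D$ is $1$-Lipschitz, some $\nu\in\cN_0$ satisfies $\int D(x+y)\,\nu(\mathrm dy)\leq23\gamma$. Some $S\in\cS_\nu$ then satisfies $\int_SD(x+y)\,\nu(\mathrm dy)\leq46\gamma\,\nu(S)$. The density of $\nu$ varies by a factor of at most two on $S$, so $\av_{x+S}D\leq92\gamma\leq\epsilon$. As $E\subset\supp\alpha$, this proves (iii).
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:exponent} and~\ref{thm:bounds}}

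From now on we divide covariates by $h$ and responses by $Lh^\beta$. The function class becomes $\cH:=\cH(\beta,1)$, and the design is uniform on $B_R$, where $R:=1/h\to\infty$. The noise variance becomes
\[
m:=\frac{\sigma^2}{L^2h^{2\beta}}=nh^d\to\infty.
\]
A set $A\subset B_R$ contains $m|A|$ design points on average. The Kullback--Leibler divergence between the laws of the data under $f$ and $f'$ is half the integral of $(f-f')^2$ over $B_R$ with respect to $|\cdot|$. By Pinsker's inequality, their total variation distance satisfies
\begin{equation}\label{eq:tv}
\mathrm{TV}(f,f')\leq\tfrac12\,\|f-f'\|_\infty\,|\{f\neq f'\}|^{1/2}.
\end{equation}
We prove the lower bound first and then the upper bound.

\begin{lemma}\label{lem:poisson}
Let $0<r<\Lambda$ and $\delta:=(r/\Lambda)^d$, and let $\Pi$ be a Poisson process on $\R^d$ with intensity measure $\Lambda^{-d}|\cdot|$. Fix $x\in\R^d$, and let $\Pi':=\Pi\cup\{x+\omega\}$ with $\omega\sim\mathrm{Unif}(B_r)$ independent of $\Pi$. Then $\E\Psi(\Pi)\geq\delta\{\E\Psi(\Pi')-\delta\}$ for every measurable $\Psi$ with values in $[0,1]$.
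\end{lemma}

\begin{proof}
Let $A_k$ be the event that $\Pi$ has exactly $k$ points in $x+B_r$. The law of $\Pi$ given $A_1$ is the law of $\Pi'$ given $A_0$, and $\PP(A_1)=\delta\,\PP(A_0)$. Hence $\E\Psi(\Pi)\geq\delta\,\E[\Psi(\Pi')\mathbf 1_{A_0}]$. Finally $\PP(A_0)\geq1-\delta$.
\end{proof}

\begin{lemma}[Finite sample lower bound]\label{lem:lower}
For all $n$ and $d$, all $0<r<s<1$ and every measurable function $\hat U$ of the data and the test point,
\[
\sup_{f\in\cH}\PP_f\bigl(\hat U(X)<f(X)\bigr)\geq r^d\Bigl\{\inf_{f\in\cH}\PP_f\bigl(\hat U(X)-f(X)<(s-r)^\beta\bigr)-3s^{d/2}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Take $\Lambda=1$ and $f_\Pi:=(s-\dist(\cdot,\Pi))_+^\beta\in\cH$. Fix $x\in B_R$, and let $\Psi(\Pi):=\PP_{f_\Pi}(\hat U(x)<f_\Pi(x))$. We have $f_{\Pi'}(x)\geq(s-r)^\beta$. The functions $f_\Pi$ and $f_{\Pi'}$ differ by at most one, and only on a ball of radius $s$. By~\eqref{eq:tv},
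\[
\Psi(\Pi')\geq\PP_{f_\Pi}\bigl(\hat U(x)<(s-r)^\beta\bigr)-s^{d/2}.
\]
Also $f_\Pi(x)=0$ with probability at least $1-s^d$. Lemma~\ref{lem:poisson} now gives
\[
\E\Psi(\Pi)\geq r^d\Bigl\{\E\,\PP_{f_\Pi}\bigl(\hat U(x)-f_\Pi(x)<(s-r)^\beta\bigr)-s^d-s^{d/2}-r^d\Bigr\}.
\]
The law of $f_\Pi$ does not depend on $x$, so averaging over $x\in B_R$ proves the lemma.
\end{proof}

The next lemma controls the heat flow started from any set of volume at least $(\rho R)^d$. At $t=1-\rho^2$ its two bounds equal $d+o(d)$ and $1-\rho+o(1)$. The first is the threshold in Theorem~\ref{thm:templates}, and the second is the constant we are aiming for.

\begin{lemma}\label{lem:heat}
Fix $\rho\in(0,1)$ and $t>0$. Let $\xi$ be uniform on a Borel set $A\subset B_R$ with $|A|\geq(\rho R)^d$, and let $p_s$ be the density of $\xi+\sqrt s\,G$. As $d,R\to\infty$, uniformly in $A$,
\[
\frac1d\int\|\nabla p_t\|\leq\sqrt{\frac{1-\rho^2}{t}}+o(1),\qquad W_1(p_0,p_t)\leq\sqrt{\frac{t(1-\rho)}{1+\rho}}+o(1).
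\]
\end{lemma}

\begin{proof}
Write $N(s):=N(p_s)$, $y_0:=N(0+)$ and $y_1:=N(t)$. Convolution increases entropy, so~\ref{F1} gives $y_0\geq\kappa_d\rho^2R^2$ and $y_1\leq R^2+t$. Hence $y_0/y_1\geq\rho^2-o(1)$. By~\ref{F3},
\[
\frac{J(p_t)}{d^2}=\frac{N'(t)}{y_1}\leq\frac{1-y_0/y_1}{t},
\]
which gives the first bound.

For a $1$-Lipschitz function $\phi$, the derivative of $\int\phi\,p_s$ is $-\frac1{2d}\int\nabla\phi\cdot\nabla p_s$, which is at most $\frac12\sqrt{N'(s)/N(s)}$ in absolute value. Let $s(y)$ be the inverse of the strictly increasing function $N$. By Kantorovich duality,
\[
W_1(p_0,p_t)\leq\frac12\int_0^t\sqrt{\frac{N'(s)}{N(s)}}\,\mathrm ds=\int_{y_0}^{y_1}\sqrt{s'(y)}\,\frac{\mathrm dy}{2\sqrt y}.
\]
Since $N$ is concave, $\sqrt{s'}$ is nondecreasing, whereas $y^{-1/2}$ is decreasing. Chebyshev's integral inequality and then the Cauchy--Schwarz inequality bound the last integral by
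\[
\frac{\sqrt{y_1}-\sqrt{y_0}}{y_1-y_0}\int_{y_0}^{y_1}\sqrt{s'(y)}\,\mathrm dy\leq(\sqrt{y_1}-\sqrt{y_0})\sqrt{\frac t{y_1-y_0}}=\sqrt{t\,\frac{1-\sqrt{y_0/y_1}}{1+\sqrt{y_0/y_1}}}.\qedhere
\]
\end{proof}

\begin{lemma}[Upper bound]\label{lem:upper}
Fix $\epsilon\in(0,1/3)$ and $t>0$, and let $a:=(1+\epsilon)/(1-\epsilon)<2$. There is a sequence of estimators such that, for every $\rho\in(0,1)$ with $a^2(1-\rho^2)<t$,
\[
\sup_{f\in\cH}\PP_f\biggl(|\hat f(X)-f(X)|>\Bigl\{\frac{t(1-\rho)}{1+\rho}\Bigr\}^{\beta/2}+40\epsilon^\beta\biggr)\leq(\rho+o(1))^d.
\]
\end{lemma}

\begin{proof}
In Steps 1--4 we assume $R\leq e^{d^2}$. Step 5 removes this assumption. All estimates are uniform in $f\in\cH$.

\emph{Step 1: the estimator.} Take $\cS$ and $C$ from Theorem~\ref{thm:templates}. Let $\cQ$ consist of the sets $Q=(z+aS)\cap B_R$ with $|Q|\geq|aS|/2$, where $S\in\cS$ and $z$ lies in a fixed minimal $\epsilon$-net of $B_{R+2C}$. The logarithm of the cardinality of $\cQ$ is bounded by a polynomial in $d$. Each $Q\in\cQ$ has diameter at most $4C$ and volume at least $(1+\epsilon)^d/2$.

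Let $\bar Y_Q$ be the mean of the responses with $X_i\in Q$, or zero if there are none. By the Chernoff bound, $Q$ contains at least $m(1+\epsilon)^d/4$ design points, except with probability at most $\exp\{-m(1+\epsilon)^d/16\}$. Condition on which design points fall in $Q$, and suppose there are this many. Their average noise is normal with variance at most $4(1+\epsilon)^{-d}$. Their function values are independent, have mean $\av_Qf$, and lie in an interval of length $(4C)^\beta$. Hoeffding's inequality and a union bound show that, for some $c=c(\epsilon)>0$ and all large $d$,
\begin{equation}\label{eq:good}
\max_{Q\in\cQ}|\bar Y_Q-\av_Qf|<\epsilon
\end{equation}
with probability at least $1-\exp\{-c(1+\epsilon)^d\}$.

Fix a sequence that is dense in $\cH$ for locally uniform convergence. Let $\tilde f$ be its first member that satisfies~\eqref{eq:good} in place of $f$, or zero if there is none. Define
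\[
\hat f(x):=P_t\tilde f(x'),\qquad x':=(1-8\epsilon/R)\,x.
\]
In Steps 2--4 we work on the event~\eqref{eq:good}. Such a member then exists, and $g:=f-\tilde f$ satisfies
\begin{equation}\label{eq:g}
g\in\cH(\beta,2),\qquad\max_{Q\in\cQ}|\av_Qg|<2\epsilon.
\end{equation}

\emph{Step 2: a level set of $g$ has a large Cheeger constant.} Put $\Omega:=\{y\in B_{R-6\epsilon}:g(y)\geq15\epsilon^\beta\}$. We claim that every nonnegative $\alpha\in C_c^1(\R^d)$ supported in $\Omega$ satisfies
\begin{equation}\label{eq:expands}
\int\|\nabla\alpha\|\geq\frac da\int\alpha.
\end{equation}
Otherwise Theorem~\ref{thm:templates} applies to $\alpha(a\,\cdot)$, and gives a set $x+aS$ whose average distance from $\Omega$ is at most $a\epsilon\leq2\epsilon$. This set meets $B_R$, so $x\in B_{R+2C}$. Replacing $x$ by the nearest net point $z$ leaves the average distance at most $3\epsilon$.

Points outside $B_R$ are at distance at least $6\epsilon$ from $\Omega$. By Markov's inequality, $Q:=(z+aS)\cap B_R$ belongs to $\cQ$, and its average distance from $\Omega$ is at most $6\epsilon$. Since $g\geq15\epsilon^\beta-2\dist(\cdot,\Omega)^\beta$, Jensen's inequality gives
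\[
\av_Qg\geq15\epsilon^\beta-2(6\epsilon)^\beta\geq3\epsilon^\beta.
\]
This contradicts~\eqref{eq:g}.

\emph{Step 3: smoothing removes $g$.} We claim that, for large $d$,
\[
A:=\{x\in B_{R-8\epsilon}:P_tg(x)\geq30\epsilon^\beta\}\quad\text{satisfies}\quad|A|<(\rho R)^d.
\]
Suppose not, and let $p_t$ be as in Lemma~\ref{lem:heat}. We first show that $p_t$ gives mass $1-o(1)$ to the compact set
\[
\Gamma:=\{y:\|y\|\leq R-7\epsilon,\ g(y)\geq17\epsilon^\beta\}.
\]
For $x\in A$ we have $\E\bigl|\|x+\sqrt t\,G\|^2-\|x\|^2\bigr|\leq2R\sqrt{t/d}+t=o(R)$, whereas $(R-7\epsilon)^2-\|x\|^2\geq2\epsilon(R-8\epsilon)$. So the norm constraint holds with probability $1-o(1)$.

For the other constraint, $g_k(x):=\inf_y\{g(y)+k\|x-y\|\}$ is $k$-Lipschitz for $k\geq2$, and
\[
\|g-g_k\|_\infty\leq\sup_{v\geq0}(2v^\beta-kv)\to0\qquad\text{as }k\to\infty.
\]
By the Gaussian Poincar\'e inequality, $g_k(x+\sqrt t\,G)$ has variance at most $k^2t/d$. Taking $k=d^{1/4}$ gives $\E|g(x+\sqrt t\,G)-P_tg(x)|=o(1)$, uniformly in $x$ and $g\in\cH(\beta,2)$. Hence $\int_\Gamma p_t=1-o(1)$.

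By mollifying a piecewise linear function of $\dist(\cdot,\Gamma)$, choose a smooth $\chi:\R^d\to[0,1]$ that equals one on $\Gamma$, has compact support in $\Gamma+B_\epsilon$, and satisfies $\|\nabla\chi\|\leq4/\epsilon$. Note that $\Gamma+B_\epsilon\subset\Omega$. The function $\alpha:=\chi p_t$ has $\int\alpha=1-o(1)$, and Lemma~\ref{lem:heat} gives
\[
\frac1d\int\|\nabla\alpha\|\leq\sqrt{\frac{1-\rho^2}t}+\frac4{\epsilon d}+o(1).
\]
As $\sqrt{(1-\rho^2)/t}<1/a$, this contradicts~\eqref{eq:expands} for large $d$. Steps 2 and 3 apply equally to $-g$.

\emph{Step 4: the bias.} Let $w:=\sqrt{t(1-\rho)/(1+\rho)}$ and $A':=\{x\in B_R:f(x)-P_tf(x)>w^\beta+\epsilon^\beta\}$. If $|A'|\geq(\rho R)^d$, apply Lemma~\ref{lem:heat} to $A'$. An optimal coupling and Jensen's inequality give
\[
w^\beta+\epsilon^\beta\leq\int f\,(p_0-p_t)\leq W_1(p_0,p_t)^\beta\leq w^\beta+o(1),
\]
which is false for large $d$. So $|A'|<(\rho R)^d$, and the same holds for $-f$. Now
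\[
f(x)-\hat f(x)=\{f(x)-f(x')\}+\{f(x')-P_tf(x')\}+P_tg(x').
\]
If $x'$ avoids the four exceptional sets of Steps 3 and 4, the absolute value of this sum is at most $(8\epsilon)^\beta+w^\beta+\epsilon^\beta+30\epsilon^\beta\leq w^\beta+40\epsilon^\beta$. The point $X'$ is uniform on $B_{R-8\epsilon}$ and independent of the data. The probability in the lemma is therefore at most
\[
4\rho^d(1-8\epsilon/R)^{-d}+\exp\{-c(1+\epsilon)^d\}=(\rho+o(1))^d.
\]

\emph{Step 5: the case $R>e^{d^2}$.} Steps 1--4 apply to any ball inside the support of the design whose radius tends to infinity and is at most $e^{d^2}$, because a subset $Q$ of that ball still receives a binomial number of design points with mean $m|Q|$. Translating the construction for $B_d$ gives estimators $\hat f_z$, jointly measurable in $z$. When $\|z\|\leq R-d$, the estimator $\hat f_z$ obeys the required bound for a test point uniform on $z+B_d$, uniformly in $z$.

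Let $\omega\sim\mathrm{Unif}(B_d)$ be independent of everything else. Given $X+\omega=z$ with $\|z\|\leq R-d$, the point $X$ is uniform on $z+B_d$. Moreover
\[
\PP(\|X+\omega\|>R-d)\leq1-(1-2d/R)^d\leq2d^2e^{-d^2}.
\]
So the randomized estimator $x\mapsto\hat f_{x+\omega}(x)$ obeys the bound. Let $\hat f(x)$ be its lower median over $\omega$. If this median is farther than a given amount from $f(x)$, then so is $\hat f_{x+\omega}(x)$ for at least half of the values of $\omega$. Every error probability therefore at most doubles.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
Let $\hat f$ be typically accurate. Take $0<r<1-u$ and $s\in(r+u,1)$, and apply Lemma~\ref{lem:lower} to $\hat U:=\hat f+u^\beta$. Since $(s-r)^\beta>u^\beta$, the infimum in that lemma tends to one. Thus $\cE(\hat f,u)\geq(1-o(1))r^d$. Letting $r\nearrow1-u$ gives the lower bound.

For the upper bound, let $k>1/u$ be an integer and put $\rho_k:=1-u+1/k$. Choose $\epsilon$ so small that
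\[
\{a^{3/2}(1-\rho_k)\}^\beta+40\epsilon^\beta\leq u^\beta\qquad\text{and}\qquad40\epsilon^\beta<k^{-\beta}.
\]
Let $\hat f^{(k)}$ be the estimator of Lemma~\ref{lem:upper} with $t=a^3(1-\rho_k^2)$. Apply that lemma once with $\rho=\rho_k$ and once with $\rho$ sufficiently close to one. This gives $d_k$ such that, for all $d\geq d_k$,
\[
\cE(\hat f^{(k)},u)\leq(1-u+2/k)^d,\qquad\cE(\hat f^{(k)},1/k)\leq1/k.
\]
We may take the $d_k$ strictly increasing, and use $\hat f^{(k)}$ when $d_k\leq d<d_{k+1}$. The resulting sequence is typically accurate and has $\limsup\cE(\hat f,u)^{1/d}\leq1-u$. By the lower bound, the limit exists and equals $1-u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
Take $\rho<r<s<1$. By Lemma~\ref{lem:lower}, every $\hat U\in\cU_\rho$ satisfies
\[
\inf_{f\in\cH}\PP_f\bigl(\hat U(X)-f(X)<(s-r)^\beta\bigr)\leq(\rho/r)^d+3s^{d/2}\to0.
\]
So for large $d$ the worst-case quantile of any fixed order is at least $(s-r)^\beta$, uniformly over $\cU_\rho$. Let $r\searrow\rho$ and $s\nearrow1$.

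Conversely, take $u\in(1-\rho,1)$, and let $\hat f$ be the corresponding estimator from Theorem~\ref{thm:exponent}. Then $\hat U:=\hat f+u^\beta$ belongs to $\cU_\rho$ for large $d$. By typical accuracy, $\hat U(X)-f(X)\to u^\beta$ in probability, uniformly in $f$. Let $u\searrow1-\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kernel}}

\begin{proof}
Fix $u<v<s<1$ and put $r:=(s^2-v^2)/(2v)$, so that $r+v=\sqrt{r^2+s^2}$. Take $\Lambda>r+v$, let $\Pi$ and $\Pi'$ be as in Lemma~\ref{lem:poisson}, and define
\[
f_\Pi:=\bigl[\min\bigl\{v,\,(r+v-\dist(\cdot,\Pi))_+\bigr\}\bigr]^\beta\in\cH.
\]
Fix $x\in B_{R-M}$ and generate the data from $f:=f_{\Pi'}$. Then $0\leq f\leq1$ and $f(x)=v^\beta$. We split $\hat f(x)$ into three parts, with all estimates uniform in $x$. Write $\|w\|$ for the Euclidean norm of the weight vector.

First consider the design points with $s\leq\|X_i-x\|\leq M$. Given all the distances, their directions from $x$ are uniform and independent of $(\Pi,\omega)$. Hence $\|X_i-x-\omega\|^2\geq s^2+r^2-o_P(1)$. Also $\dist(X_i,\Pi)<r+v$ with probability at most $\{(r+v)/\Lambda\}^d$. The conditional mean of $f(X_i)$ is therefore $o(1)$, uniformly over these points. As $\sum_i|w_i|\leq M$, they contribute $o_P(1)$ to $\sum_iw_if(X_i)$.

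Second, the number of design points with $\|X_i-x\|<s$ has mean at most $ms^d$, so it is at most $m$ with probability $1-o(1)$. In that case these points contribute at most $\sqrt m\,\|w\|$ to $\sum_iw_if(X_i)$.

Third, $\sum_iw_i\varepsilon_i$ is conditionally $N(0,m\|w\|^2)$, so it is at most $-\sqrt m\,\|w\|$ with probability at least $0.15$.

It follows that $\hat f(x)<v^\beta-u^\beta$ with probability at least $0.15-o(1)$. Apply Lemma~\ref{lem:poisson} to the probability of an error larger than $u^\beta$ at $x$, and average over $x$. This gives
\[
\cE(\hat f,u)\geq(0.15-o(1))\,(1-M/R)^d\,(r/\Lambda)^d.
\]
Take $d$th roots and let $d\to\infty$. Finally let $\Lambda\searrow r+v$, $v\searrow u$ and $s\nearrow1$, noting that $r/(r+v)=(s^2-v^2)/(s^2+v^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unrestricted}}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:exponent}. For the lower bound, fix $u<v<s<1$, put $r:=s-v$ and $\ell:=r+2^{1/\beta}v$, and take $\Lambda>\ell$. Let $\Pi_+$ and $\Pi_-$ be independent Poisson processes with intensity measure $\Lambda^{-d}|\cdot|$, and let $D_\pm:=\dist(\cdot,\Pi_\pm)$. Define $f$ as the pointwise median of the three functions
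\[
-(s-D_-)_+^\beta,\qquad\tfrac12\bigl\{(D_--r)_+^\beta-(D_+-r)_+^\beta\bigr\},\qquad(s-D_+)_+^\beta.
\]
Each of them lies in $\cH$, so $f\in\cH$. Also $|f|\leq1$, and $f$ vanishes wherever both $D_+\geq s$ and $D_-\geq s$. Let $\PP$ denote the joint law of this random $f$ and the data it generates.

Fix $x\in B_R$. Add the point $y:=x+\omega$ to $\Pi_+$, where $\omega\sim\mathrm{Unif}(B_r)$, and call the new function $f'$. With probability at least $1-(\ell/\Lambda)^d$ we have $D_-(x)\geq\ell$. In that case the last two of the three functions defining $f'$ are at least $v^\beta$ at $x$, so $f'(x)\geq v^\beta$.

If $f'(z)\neq f(z)$, then either $\|z-y\|<s$, or both $\|z-y\|<D_+(z)$ and $D_-(z)<s$. The event $\|z-y\|<D_+(z)$ has probability $\exp(-\|z-y\|^d/\Lambda^d)$, whose integral over $z$ with respect to $|\cdot|$ is $\Lambda^d$. By the independence of $\Pi_+$ and $\Pi_-$,
\[
\E|\{f'\neq f\}|\leq s^d+\Lambda^d(s/\Lambda)^d=2s^d.
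\]
Hence $\E\,\mathrm{TV}(f,f')\to0$ by~\eqref{eq:tv}. Lemma~\ref{lem:poisson}, applied to $\Pi_+$, gives for every estimator
\[
\PP\bigl(|\hat f(x)-f(x)|>u^\beta\bigr)\geq(r/\Lambda)^d\bigl\{\PP(\hat f(x)\leq0)-o(1)\bigr\},
\]
uniformly in $x$ and $\hat f$. Adding the point to $\Pi_-$ gives the same inequality with $\PP(\hat f(x)\geq0)$ on the right. Averaging the two inequalities, and then averaging over $x$, yields
\[
\inf_{\hat f}\cE(\hat f,u)\geq\bigl(\tfrac12-o(1)\bigr)(r/\Lambda)^d.
\]
As $\Lambda\searrow\ell$, $v\searrow u$ and $s\nearrow1$, the ratio $r/\Lambda$ tends to $(1-u)/(1-u+2^{1/\beta}u)$.
\end{proof}

\end{document}
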